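# Limits of Learning to Bid: Tight Bounds on Approximate Equilibria in Two-Bidder First-Price Auctions with Singular Priors

Claude

*Autonomous unpublished manuscript*

Neural self-play searches for ex-ante approximate Bayes-Nash equilibria of auctions using only samples from the prior. We ask what accuracy any such method can reach when values are correlated. For the first-price auction with two risk-neutral bidders, private values and continuous bids, we construct two exchangeable priors with uniform marginals, each with a singular component. Under the first, every measurable strategy profile, pure or mixed, leaves some bidder an ex-ante loss above a positive constant. Among priors within total variation distance $\gamma$ of independent uniform values, the worst-case unavoidable loss is $\Theta(\gamma)$. The second prior is a finite mixture of uniform distributions on rectangles and line segments. Under it, the best loss of bid functions with total variation at most $V$ is $\Theta(1/\log V)$. ReLU networks of fixed depth then need $\exp(\Omega(1/\kappa))$ units to reach loss $\kappa$, deep networks need only $\mathrm{poly}(1/\kappa)$, and no strategies make the worst ex-interim loss small.

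*Key words:* equilibrium learning, first-price auctions, correlated values, neural networks, lower bounds

## 1. Introduction

Few auctions have closed-form equilibria, so learning algorithms have become an important way to study them. Bichler et al. (2020) proposed Neural Pseudogradient Ascent (NPGA), which trains bid functions in self-play. Its target is an *ex-ante* $\kappa$-Bayes-Nash equilibrium ($\kappa$-BNE), in which no bidder can gain more than $\kappa$ on average over her values. For smooth concave games and a special class of networks, their Proposition 1 bounds the loss at a limit of NPGA by the approximation error of the network plus a smoothing term.

The method is intended for a much larger domain. The prior need only be atomless, and values need not be independent. The experiments include the model of Ausubel and Baranov (2020), in which two bidders have exactly the same value with positive probability. That prior has a singular component and lies outside the standard existence theorems.

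The authors point out that existence of exact equilibria is unclear in general. One might hope that the ex-ante notion avoids this problem, because it tolerates large mistakes on a small set of values. One might also hope that, for a simple prior, a network of moderate size can make $\kappa$ small. We show that both hopes fail in the single-item first-price auction.

### 1.1. Contributions

We consider two risk-neutral bidders with private values. Our priors are exchangeable and have the marginals $\mathcal U(0,10)$ of the first benchmark of Bichler et al. (2020). Only the dependence between the values is changed.

Theorem 1 gives a prior under which no $\kappa$-BNE exists for small $\kappa$, even in mixed strategies. The bound therefore applies to every architecture and every training method. If the prior must be within total variation distance $\gamma$ of independence, the worst-case loss has order exactly $\gamma$. In the worst case, no method gains more than a constant factor over ignoring the correlation and bidding half of one's value.

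Theorem 2 concerns a prior made of finitely many rectangles and line segments. Pure $\kappa$-BNE exist for every $\kappa>0$, but the least total variation of their bid functions is $\exp(\Theta(1/\kappa))$. This yields an exponential separation between shallow and deep policy networks. The same auction has no ex-interim $\epsilon$-BNE for small $\epsilon$.

Games without approximate equilibria were previously built by choosing the payoffs freely. To our knowledge, Theorem 1 is the first such example in a private-value first-price auction, and Theorem 2 is the first tight superpolynomial bound on the complexity of its approximate equilibrium bid functions. The main step is a two-sided reduction that implements a directed logical gate using the common prior alone. The constants in our lower bounds are very small, and we have not optimized them.

### 1.2. Outline

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 reduces a colouring problem to the auction. Section 5 proves the two theorems, and Section 6 concludes.

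## 2. Preliminaries

Values $(v_1,v_2)$ are drawn from a common prior $F$ on $[0,10]^2$. Bidder $i$ observes $v_i$ and submits a bid $b_i\ge0$. The higher bidder wins and receives $v_i-b_i$, and the other receives zero. Ties are broken by a fair coin, although the lower bounds never use how a tie is split. A strategy is a Borel map from values to distributions over bids, and the bidders randomize independently.

Let $\bar u_i(v_i,b)$ be the expected utility of bid $b$, conditional on $v_i$, against the opponent's strategy. The ex-interim and ex-ante losses of a profile $\beta$ are
$$\bar\ell_i(v_i)=\sup_b\bar u_i(v_i,b)-\mathbb E_{b\sim\beta_i(v_i)}\bar u_i(v_i,b),\qquad \tilde\ell_i=\mathbb E\,\bar\ell_i(v_i).$$
The supremum can be restricted to rational bids, since raising a profitable bid slightly costs arbitrarily little. Hence $\tilde\ell_i$ is also the supremum of the gains from measurable deviations.

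We write $\kappa(\beta)=\max_i\tilde\ell_i$. The profile is a $\kappa$-BNE if $\kappa(\beta)\le\kappa$, and an *ex-interim $\epsilon$-BNE* if $\bar\ell_i\le\epsilon$ almost surely for both bidders.

For a pure profile, $V(\beta)$ is the larger of the total variations of $\min\{\beta_1,10\}$ and $\min\{\beta_2,10\}$. For example, $\Lambda$-Lipschitz bid functions have $V(\beta)\le10\Lambda$. The prior with independent uniform values is denoted by $F_0$. All implied constants are absolute.

## 3. Related Literature

### 3.1. Existence of Equilibria

Milgrom and Weber (1985) show that finite-action Bayesian games have equilibria when the prior is absolutely continuous with respect to the product of its marginals. For such priors, our auction has mixed $\kappa$-BNE for every $\kappa>0$. Indeed, take an equilibrium on a bid grid of mesh $\kappa$, and note that rounding a profitable deviation up to the grid costs at most $\kappa$. A singular component is therefore necessary in Theorem 1. Jackson and Swinkels (2005) obtain exact equilibria of private-value auctions under assumptions that also include absolute continuity.

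Without that assumption, Simon (2003) found a game with no measurable equilibrium, and Hellman (2014) found one with no measurable ex-interim approximate equilibrium. Simon and Tomkowicz (2018, 2022) ruled out ex-ante approximate equilibria, first with three players and then with two. Hellman and Levy (2022) prove that ex-ante approximate equilibria exist in purely atomic games with hyperfinite information structures. The counterexamples use payoffs designed for the purpose. In our setting the payoffs are fixed and every type may submit any nonnegative bid.

### 3.2. Computing and Learning Equilibria

Bichler et al. (2023) and Bichler et al. (2026) analyze gradient learning in symmetric first-price auctions. Filos-Ratsikas et al. (2023) encode circuits in first-price auctions with subjective priors and discrete bids. Chen et al. (2026) study the complexity of mixed equilibria in discrete first-price auctions with correlated priors. Equilibria exist in these models, and the issue is how to find them. Our bounds concern existence and representation, and need no complexity assumption.

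### 3.3. Techniques

From Simon and Tomkowicz (2018) we take the binary tree of independent successors and the idea of suppressing mixing through incompatible indifference conditions. Parity obstructions like the one in Theorem 2(c) go back to Simon (2003) and Hellman (2014).

Lemma 3 is a quantitative failure of endogeny in the sense of Aldous and Bandyopadhyay (2005), proved by an interpolation in the style of Gamarnik and Sudan (2017). Lemma 4 combines a standard odd-cycle argument with the window-minimum rule of Schleimer et al. (2003). Depth separations from iterated maps appear in Telgarsky (2016) and, for single-agent control, in Dong et al. (2019).

## 4. Colouring Problems as Auctions

Let $\omega$ be uniform on $[0,1)$, with ternary digits $\omega_0,\omega_1,\dots$

**Definition 1 (Wiring).** A *wiring* is a pair of measure-preserving maps $T_1,T_2$ of $[0,1)$ that do not depend on $\omega_0$. A *colouring* is a measurable map $\chi:[0,1)\to\{0,1\}$. Its *defect* is
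$$\operatorname{def}(\chi)=\mathbb P\big[\chi(\omega)\ne(1-\chi(T_1\omega))(1-\chi(T_2\omega))\big].$$

Thus each colour should be the NOR of the colours of its two successors. We encode a colour by whether a certain type bids low or high. Two obstacles arise. The bid space is a continuum, and under a common prior any two types that meet can influence each other. We use Bertrand competition to create discrete bid levels, and we nest these levels to give the influence a direction.

### 4.1. Cells

Consider *agents*, each with a value and a bid distribution, joined by weighted links. An agent with value $v$, whose link to neighbour $y$ has weight $w_y$, has payoff
$$W(b)=(v-b)\sum_y w_y\,\mathbb P[b\text{ beats }y].$$
Her *regret* is $\sup_bW(b)$ minus her expected payoff.

**Definition 2 (Cell).** Let $\lambda=10^{-5}$, and let $K$ be a constant fixed below. A *cell* with threshold $t\in\{1,2,3\}$ has twenty agents, whose names we call *roles*. There are four *signals* $\mathsf A,\mathsf B,\mathsf C,\mathsf D$, and two *anchors* $\mathsf X_j,\mathsf Y_j$ for each level $j=1,\dots,8$. The links are as follows.

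- $\mathsf X_j$ and $\mathsf Y_j$ are linked with weight $K$.
- A signal with levels $p<q$ and offset $z$, as given in Table 1, is linked to $\mathsf X_p$ with weight $\frac1{9-p}$ and to $\mathsf X_q$ with weight $\frac{1+\lambda z}{9-q}-\frac1{9-p}$. These weights lie in $[1/9,1]$.
- The links $\mathsf{BC}$, $\mathsf{CD}$ and $\mathsf{DA}$ have weights $10\lambda$, $2\lambda$ and $\lambda$.
- $\mathsf B$ has two neighbours of role $\mathsf A$ outside the cell, with weight $\lambda$ each. $\mathsf A$ has one outside neighbour of role $\mathsf B$, with weight $2\lambda$.

For a small constant $\eta$, the *window* at level $j$ is $[j-\eta,\,j+\frac14]$. Each signal has a low and a high window, and she *strays* if she bids in neither. Let $s_R$ be the probability that signal $R$ bids in her high window. Let $a_1,a_2$ be the corresponding probabilities for the outside neighbours of $\mathsf B$.

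| Signal $R$ | Levels $(p,q)$ | Offset $z$ | Incentive $\Delta_R$ |
|---|---|---|---|
| $\mathsf A$ | $(2,8)$ | $0$ | $7s_{\mathsf D}-4$ |
| $\mathsf B$ | $(3,7)$ | $-12-t$ | $4(a_1+a_2)-t$ |
| $\mathsf C$ | $(4,6)$ | $9$ | $20s_{\mathsf B}+10s_{\mathsf D}-15$ |
| $\mathsf D$ | $(1,5)$ | $-6$ | $6-8s_{\mathsf C}-4s_{\mathsf A}$ |

**Table 1** The signals of a cell and their incentives to bid high.

**Lemma 1.** *There is a constant $\eta\in(0,1/100)$ with the following property. Suppose that signal $R$ has value within $\eta$ of $9$, and that each of her anchors $\mathsf X_j$ bids within $\eta$ of $j$ with probability at least $1-\eta$.*

*(i) Every bid outside her windows pays at least $1/40$ less than $\sup W$.*

*(ii) If each of her other neighbours strays with probability at most $\eta$, then the supremum of $W$ on her high window minus the supremum on her low window is within $\lambda/8$ of $\lambda\Delta_R$.*

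Both levels of $\mathsf B$ lie between those of $\mathsf A$. This is why $\mathsf B$ reacts to $\mathsf A$, while $\Delta_{\mathsf A}$ does not depend on which window $\mathsf B$ uses. The next lemma keeps the anchors in place.

**Lemma 2.** *Two bidders have the same known value $j\in[1,8]$ in a first-price auction. If their bids $b_1,b_2$ are independent and each has regret at most $\varepsilon\in(0,1)$, then $\mathbb E|b_i-j|\le800\,\varepsilon^{1/8}$ for $i=1,2$.*

Both lemmas are proved in the appendix. Fix $\tau\in(0,\eta/2]$ with $800(3\tau)^{1/8}\le\eta^2$, and put $K=50/\tau$.

Suppose that $\mathsf X_j$ and $\mathsf Y_j$ have values within $\tau$ of $j$ and regrets at most $1$. Let $u$ be the payoff of either anchor in the game of Lemma 2. Then $W\le Ku+K\tau+10$ for all bids, and $W\ge Ku-K\tau-10$ for bids up to $10$. Their regrets in that game are therefore at most $21/K+2\tau\le3\tau$. Lemma 2 and Markov's inequality give
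$$\mathbb P\big[|b_{\mathsf X_j}-j|>\eta\big]\le\eta.\tag{1}$$

### 4.2. The Prior

Fix a wiring and $0<\gamma\le\gamma_0:=\tau/30$. Take one cell for each $\omega$, with threshold $t=1+\omega_0$. The outside neighbours of $(\mathsf B,\omega)$ are $(\mathsf A,T_1\omega)$ and $(\mathsf A,T_2\omega)$.

Let $m_R(\omega)$ be the total link weight of role $R$ according to Definition 2, and put $Z=\sum_R\int m_R$. Choose disjoint intervals $I_R$ of length $10\gamma\int m_R/Z$ such that
$$I_{\mathsf Y_j}\subset[j,\,j+\tfrac\tau3],\qquad I_{\mathsf X_j}\subset[j+\tfrac{2\tau}3,\,j+\tau],\qquad I_R\subset[9,\,9+\tau]\ \text{ for signals}.$$
This is possible because their total length is $10\gamma\le\tau/3$. Agent $(R,\omega)$ has value $v_R(\omega)$, where $v_R:[0,1)\to I_R$ is the increasing piecewise affine bijection with slope $10\gamma m_R/Z$. Let $S$ be the rest of $[0,10]$.

**Definition 3 (Prior of a wiring).** With probability $1-\gamma$, the two values are independent and uniform on $S$. With probability $\gamma$, draw a cell $\omega$ together with one of its internal links or one of the two outside links of $(\mathsf B,\omega)$, with density proportional to the link's weight. Give the values of the link's endpoints to the bidders in random order.

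This prior is exchangeable. Since $T_1,T_2$ preserve measure, a bidder is agent $(R,\omega)$ with density $\gamma m_R(\omega)/Z$, so the marginals are uniform. On $S^2$ the prior dominates $F_0$. Its total variation distance from $F_0$ is therefore at most $1-(1-\gamma)^2\le2\gamma$.

A bidder with value $v_R(\omega)$ can identify $(R,\omega)$. She faces her neighbours with probabilities proportional to the link weights, so her ex-interim loss is her regret divided by $m_R(\omega)$. The outside neighbour of $(\mathsf A,\omega)$ is a mixture. Its bid has the law of the bid of $(\mathsf B,\omega')$ conditional on $T_J\omega'=\omega$, where $\omega'$ and $J\in\{1,2\}$ are independent and uniform.

On $S$ the game is a symmetric auction with independent atomless values. It has the standard equilibrium $\beta_S(v)=\mathbb E[v'\mid v'\le v]$, where $v'$ is uniform on $S$ (Krishna 2009).

### 4.3. Loss and Defect

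**Proposition 1.** *Consider the prior of any wiring, with $0<\gamma\le\gamma_0$.*

*(a) For every profile $\beta$ there is a colouring $\chi$ with $\operatorname{def}(\chi)=O(\kappa(\beta)/\gamma)$. If $\beta$ is an ex-interim $\epsilon$-BNE and $\epsilon$ is below an absolute constant, then $\operatorname{def}(\chi)=0$.*

*(b) For every pure profile $\beta$ and every $k\ge1$, some colouring $\chi_k$ that depends only on the first $k$ digits has $\operatorname{def}(\chi_k)\le O(\kappa(\beta)/\gamma)+3^{-k}V(\beta)$.*

*(c) For every colouring $\chi$ and every $\zeta\in(0,\tau/3]$, there is a symmetric pure profile with bids in $[0,10]$ and $\kappa(\beta)=O(\gamma(\operatorname{def}(\chi)+\zeta))$. It equals $\beta_S$ on $S$. On each $I_R$, the colour $\chi(\omega)$ selects between two fixed functions with at most three affine pieces each.*

*Proof of Proposition 1:* (a) The graph of roles is a four-cycle with paths attached, so it is bipartite. Let the agents on the side of $\mathsf A$ follow $\beta_1$ and the others follow $\beta_2$. Let $r(\omega)$ be the sum of the twenty regrets in cell $\omega$. Then
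$$\frac\gamma Z\,\mathbb Er\le\tilde\ell_1+\tilde\ell_2\le2\kappa(\beta).\tag{2}$$

Fix $\varepsilon_0>0$ with $40\varepsilon_0\le\eta$ and $(40+8/\lambda)\varepsilon_0\le1/20$. If $r(\omega)\le\varepsilon_0$, then (1) holds in cell $\omega$, and by Lemma 1(i) each signal strays with probability at most $40r(\omega)\le\eta$. In every cell, therefore, a signal strays with probability at most $r(\omega)/\varepsilon_0$.

Call a cell *good* if $r(\omega)\le\varepsilon_0$ and each of its three outside neighbours strays with probability at most $\eta$. Each of these three probabilities has mean at most $\mathbb Er/\varepsilon_0$. By (2) and Markov's inequality, the cells that are not good have measure $\xi=O(\kappa(\beta)/\gamma)$. In an ex-interim $\epsilon$-BNE with small $\epsilon$, we have $r\le\epsilon\sum_Rm_R\le\varepsilon_0$ almost everywhere, and then $\xi=0$.

Consider a good cell. If $|\Delta_R|\ge1/4$, then by Lemma 1(ii) each bid in the inferior window loses at least $\lambda/8$. So $R$ uses the window favoured by the sign of $\Delta_R$ with probability at least $1-(40+8/\lambda)\varepsilon_0\ge19/20$. Applying this repeatedly to Table 1 gives
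$$\begin{aligned}
\Delta_{\mathsf B}\ge\tfrac14&\ \Rightarrow\ \Delta_{\mathsf C}\ge4\ \Rightarrow\ \Delta_{\mathsf D}\le-1\ \Rightarrow\ \Delta_{\mathsf A}\le-3\ \Rightarrow\ s_{\mathsf A}\le\tfrac1{20},\\
\Delta_{\mathsf B}\le-\tfrac14&\ \Rightarrow\ \Delta_{\mathsf C}\le-4\ \Rightarrow\ \Delta_{\mathsf D}\ge1\ \Rightarrow\ \Delta_{\mathsf A}\ge2\ \Rightarrow\ s_{\mathsf A}\ge\tfrac{19}{20}.
\end{aligned}\tag{3}$$

Let $E=\{\omega:1/20<s_{\mathsf A}(\omega)<19/20\}$, and recall that $a_i=s_{\mathsf A}(T_i\omega)$. If neither successor of $\omega$ lies in $E$, then $4(a_1+a_2)$ is at most $0.4$ or at least $3.8$, so $|\Delta_{\mathsf B}|\ge1/4$. Otherwise, at most one of the three thresholds gives $|\Delta_{\mathsf B}|<1/4$. The threshold is uniform and independent of the successors, so (3) yields
$$\mathbb P[E]\le\xi+\tfrac13\cdot2\,\mathbb P[E].$$
Hence $\mathbb P[E]\le3\xi$.

Put $\chi=\mathbf 1\{s_{\mathsf A}\ge1/2\}$. By (3), the NOR rule holds at every good cell with no successor in $E$. Thus $\operatorname{def}(\chi)\le7\xi$.

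(b) Partition $[0,1)$ into $3^k$ intervals according to the first $k$ digits. An interval on which $\mathsf A$ uses both windows contributes at least $5$ to the variation of $\min\{\beta_1,10\}$. There are at most $V(\beta)/5$ such intervals.

Let $\chi_k=1$ on the intervals where $\mathsf A$ uses her high window somewhere, and $\chi_k=0$ elsewhere. Outside the intervals just counted, $\chi_k$ differs from $\chi$ only where $\mathsf A$ strays. Therefore
$$\mathbb P[\chi_k\ne\chi]\le\mathbb Er/\varepsilon_0+3^{-k}V(\beta)/5.$$
The claim follows from $\operatorname{def}(\chi_k)\le\operatorname{def}(\chi)+3\,\mathbb P[\chi_k\ne\chi]$.

(c) If $\chi(\omega)=1$, let $\mathsf A,\mathsf D$ select their high levels and $\mathsf B,\mathsf C$ their low levels. If $\chi(\omega)=0$, reverse these choices. For a level $j$ of signal $R$, let $x$ and $y$ be the values of $\mathsf X_j$ and $\mathsf Y_j$ in this cell. Note that $K(x-y)\ge K\tau/3>10$. The bids are:

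- if $j$ is selected, $\mathsf Y_j$ bids $x-\zeta$, $\mathsf X_j$ bids $x$, and $R$ bids $x+\zeta$;
- if $j$ is not selected, $\mathsf Y_j$ bids $y$ and $\mathsf X_j$ bids $y+\zeta$.

These bids have the stated form, and all lie within $\eta$ of their levels.

In both cases $\mathsf Y_j$ loses and cannot win profitably, so her regret is zero. If $j$ is selected, $\mathsf X_j$ earns zero and can earn at most $K\zeta$. If $j$ is not selected, she earns at least $K(x-y-\zeta)$. A bid in $[y,x]$ beats no additional neighbour, a lower bid earns at most $10$, and a higher bid earns at most zero. Her regret is therefore $O(\zeta)$.

For the signals, Table 1 gives
$$\Delta_{\mathsf A}=7\chi(\omega)-4,\qquad\Delta_{\mathsf C}=5-10\chi(\omega),\qquad\Delta_{\mathsf D}=4\chi(\omega)-2.$$
Each has absolute value at least $1$ and favours the selected window. The same is true of $\Delta_{\mathsf B}$ whenever the NOR rule holds at $\omega$. By Lemma 1, it remains to check deviations within the selected window.

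There, a bid of at least $x$ gains at most $2\zeta$, since a signal's total weight is at most $2$. A bid below $x$ saves at most $4\eta$ in payments but forfeits the link to $\mathsf X_j$, which is worth more than $1/10$. All regrets are thus $O(\zeta)$, except that of $\mathsf B$ in cells that violate the rule, which is $O(1)$. Integration completes the proof. ■

## 5. Results

Proposition 1 shows that the least attainable loss is, up to constant factors, $\gamma$ times the least attainable defect. We now apply it to two wirings.

### 5.1. A Prior without Approximate Equilibria

**Theorem 1.** *There is a constant $c>0$ such that the following holds in the two-bidder first-price auction for every $\gamma\in(0,1]$.*

*(a) There is an exchangeable prior with uniform marginals, within total variation distance $\gamma$ of $F_0$, under which every pure or mixed profile has $\kappa(\beta)\ge c\gamma$.*

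*(b) Under every prior within total variation distance $\gamma$ of $F_0$, bidding $v/2$ is a $15\gamma$-BNE.*

*Proof of Theorem 1:* We use the *splitting wiring*
$$T_1\omega=(\omega_1,\omega_3,\omega_5,\dots),\qquad T_2\omega=(\omega_2,\omega_4,\omega_6,\dots).$$

**Lemma 3.** *Under the splitting wiring, every colouring has defect greater than $1/400$.*

The proof is in the appendix. Take the prior of this wiring with parameter $\min\{\gamma/2,\gamma_0\}$. Lemma 3 and Proposition 1(a) give part (a).

For (b), it suffices to consider deviations that never bid above value. Conditional on $(v_1,v_2)$, the gain from such a deviation lies in $[-5,10]$. Its expectation under $F_0$ is nonpositive, because $v/2$ is an equilibrium there. Changing the prior raises this expectation by at most $15\gamma$. ■

### 5.2. A Piecewise Linear Prior That Requires Large Networks

**Theorem 2.** *There are constants $c,C>0$ and an exchangeable prior with uniform marginals, which is a finite mixture of uniform distributions on rectangles and line segments, such that the two-bidder first-price auction has the following properties.*

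*(a) For every $V\ge2$,*
$$\frac c{\log V}\ \le\ \inf\{\kappa(\beta):\beta\text{ pure},\ V(\beta)\le V\}\ \le\ \frac C{\log V}.$$

*(b) If both bid functions are ReLU networks with at most $L\ge1$ layers and $N\ge1$ units, then*
$$\kappa(\beta)\ge\frac c{L\log(N+1)}.$$
*With unrestricted depth and weights, networks with $\mathrm{poly}(1/\kappa)$ units represent a $\kappa$-BNE for every $\kappa\in(0,1)$.*

*(c) There is no ex-interim $c$-BNE, pure or mixed. In particular, there is no exact BNE.*

*Proof of Theorem 2:* We use the *shift wiring* $T_1=T_2=T$, where $T\omega=3\omega\bmod1$, and take $\gamma=\gamma_0$. The weights are piecewise constant, and $T$ and the maps $v_R$ are piecewise affine. Each kind of link therefore contributes finitely many uniform segments. The set $S^2$ is a finite union of rectangles. The colouring rule now reads $\chi(\omega)=1-\chi(T\omega)$.

**Lemma 4.** *Under the shift wiring, a colouring that depends only on the first $k$ digits has defect at least $1/(k+2)$. Conversely, some colouring with defect $O(1/k)$ is computed from the first $2k$ digits by a Boolean circuit of size $\mathrm{poly}(k)$.*

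This lemma is also proved in the appendix.

(a) Put $k=\lceil5\log_2V\rceil$, so that $3^{-k}V\le1/(2k+4)$. Proposition 1(b) and Lemma 4 give $\kappa(\beta)=\Omega(1/k)$, which is the lower bound.

Conversely, for any $k$, apply Proposition 1(c) to the colouring of Lemma 4 with $\zeta=\tau/(3k)$. The resulting profile has loss $O(1/k)$ and $O(9^k)$ monotone pieces, so its variation is $O(9^k)$. This proves the upper bound for large $V$. For bounded $V$, bidding zero suffices after enlarging $C$.

(b) A layer with at most $N$ units splits each affine piece into at most $N+1$ pieces. Hence $V(\beta)\le10(N+1)^L$, and (a) gives the lower bound.

For the upper bound, start from the profile just constructed. Let $H$ be the distribution function of the uniform law on $S$, and let $h$ be its constant density on $S$. Then, on $S$,
$$\beta_S'(v)=\frac{h\int_0^vH(y)\,dy}{H(v)^2}\ge\frac{\int_0^vH\,dH}{H(v)^2}=\frac12.$$
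The bids on $S$ thus have bounded density, and rounding them to multiples of $1/k$ adds $O(1/k)$ to the loss. The bid function now has the form $f_{\chi(\omega(v))}(v)$. Here $f_0,f_1$ have $O(k)$ affine pieces and values in $[0,10]$, and $\omega(v)$ has $O(1)$ affine pieces.

Two ReLU units reproduce a threshold function outside an arbitrarily short interval. So $\mathrm{poly}(k)$ units compute $f_0$, $f_1$, $\omega(v)$ and the first $2k$ digits of $\omega(v)$ exactly, outside a set of values of probability $1/k$. Each Boolean gate of the circuit for $\chi$ costs $O(1)$ units. The bid is
$$\mathrm{ReLU}(f_0-10\chi)+\mathrm{ReLU}(f_1-10(1-\chi)),$$
which we clip to $[0,10]$. The exceptional set changes the loss by $O(1/k)$. Taking $k$ of order $1/\kappa$ proves the claim.

(c) By Proposition 1(a), such an equilibrium would give a colouring with $\chi\circ T=1-\chi$ almost everywhere. This colouring has mean $1/2$ and equals $\chi\circ T^{2m}$ almost everywhere for every $m$. That contradicts Kolmogorov's zero-one law. ■

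## 6. Conclusions

The conclusion of Proposition 1 of Bichler et al. (2020), that richer networks and less smoothing yield arbitrarily accurate equilibria, cannot be extended to first-price auctions with arbitrary atomless priors. No other algorithm can achieve this either. Even when a piecewise linear prior admits arbitrarily accurate ex-ante equilibria, the loss at fixed depth may be at least of order $1/\log N$ for networks with $N$ units. A vanishing ex-ante loss also does not show that an exact equilibrium exists.

These results do not contradict that proposition, whose smoothness hypothesis fails in our auctions. They make no claim about the particular priors in its experiments. It remains open how large the constant in Theorem 1 can be, and whether some prior on finitely many segments requires variation that grows faster than $\exp(O(1/\kappa))$ while still admitting pure $\kappa$-BNE for every $\kappa>0$.

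## Appendix: Additional Proofs

*Proof of Lemma 1.* Let $R$ have value $v$, levels $p<q$ and offset $z$, so that $|z|\le15$. Bids above $v$ earn at most zero. Her links to non-anchors have total weight at most $12\lambda$, so for $b\le v$ they contribute between $0$ and $120\lambda$ to $W(b)$. A bid below $j-\eta$ beats $\mathsf X_j$ with probability at most $\eta$. A bid above $j+\eta$ beats her with probability at least $1-\eta$.

(i) We have $W(p+2\eta)\ge1-O(\eta)$. For a bid $b\le v$ outside the windows, the anchor links contribute at most the following, up to $O(\eta)$:

- zero below the low window;
- $(9-b)/(9-p)\le31/32$ between the windows;
- $(1+\lambda z)(9-b)/(9-q)\le(1+15\lambda)\,31/32$ above the high window.

Hence $W(b)\le31/32+135\lambda+O(\eta)$. The gap exceeds $1/40$ for small $\eta$.

(ii) For a non-anchor neighbour $y$ with levels $p_y<q_y$, put
$$\pi_y(j)=(1-s_y)\mathbf 1\{p_y<j\}+s_y\mathbf 1\{q_y<j\}.$$
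The eight windows are disjoint. So every bid in the window at $j\in\{p,q\}$ beats $y$ with probability $\pi_y(j)+O(\eta)$. Define
$$\Gamma_p=\frac1{9-p}+\sum_yw_y\pi_y(p),\qquad\Gamma_q=\frac{1+\lambda z}{9-q}+\sum_yw_y\pi_y(q).$$
On the window at $j$, the expected weight beaten is at most $\Gamma_j+O(\eta)$, and $0<v-b\le9-j+2\eta$. The bid $j+2\eta$ attains both bounds up to $O(\eta)$. The supremum on this window is therefore $(9-j)\Gamma_j+O(\eta)$, and the difference of the two suprema is
$$\lambda z+\sum_yw_y\big[(9-q)\pi_y(q)-(9-p)\pi_y(p)\big]+O(\eta).$$
After division by $\lambda$, the main terms are
$$\begin{aligned}
\mathsf A:&\quad0+2\cdot1+[1-7(1-s_{\mathsf D})],\\
\mathsf B:&\quad(-12-t)-4(1-a_1)-4(1-a_2)+10\cdot2,\\
\mathsf C:&\quad9-20(1-s_{\mathsf B})+2[3-5(1-s_{\mathsf D})],\\
\mathsf D:&\quad-6+8(1-s_{\mathsf C})+4(1-s_{\mathsf A}).
\end{aligned}$$
These equal the entries of Table 1. For small $\eta$ the error is at most $\lambda/8$. ■

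*Proof of Lemma 2.* Let $u_i(b)$ be the payoff of bidder $i$ from bid $b$, and let $U_i=\sup_bu_i(b)\ge0$. Put $M=\max\{b_1,b_2\}$, and let $\theta$ be the least number with $\mathbb P[M\le\theta]\ge\varepsilon$. Write $P_i=\mathbb P[b_i\le\theta]$ and $m=(j-\theta)^+$. Then $P_1P_2\ge\varepsilon$ and $\mathbb P[M<\theta]\le\varepsilon$.

The variable $U_i-u_i(b_i)$ is nonnegative and has mean at most $\varepsilon$. Since the winner pays $M$,
$$P_1U_1+P_2U_2-2\varepsilon\le\sum_i\mathbb E[u_i(b_i);\,b_i\le\theta]=\mathbb E[j-M;\,M\le\theta]\le8\varepsilon+mP_1P_2.$$
Bidding just above $\theta$ shows that each $P_iU_i$ is at least $mP_1P_2$. Each is therefore at most $10\varepsilon$, and multiplication gives $U_1U_2\le100\varepsilon$. We may assume $U_1\le10\sqrt\varepsilon$.

For $x\in(0,1]$, the bid $j-x$ shows that $\mathbb P[b_{-i}<j-x]\le U_i/x$. Hence
$$\mathbb E(j-b_{-i})^+\le x+8U_i/x.$$
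Taking $i=1$ and $x=\varepsilon^{1/4}$ gives $\mathbb E(j-b_2)^+\le81\varepsilon^{1/4}$. This also bounds the payoff of bidder 2, so $U_2\le82\varepsilon^{1/4}$. Taking $i=2$ and $x=\varepsilon^{1/8}$ now gives $\mathbb E(j-b_1)^+\le657\varepsilon^{1/8}$.

Finally, the two payoffs sum to $j-\mathbb EM$, and each is at least $-\varepsilon$. Thus
$$\mathbb E(M-j)^+\le2\varepsilon+\mathbb E(j-M)^+\le83\varepsilon^{1/4}.$$
Since $b_i\le M$, adding the bounds on the two sides of $j$ proves the lemma. ■

*Proof of Lemma 3.* Suppose that $d=\operatorname{def}(\chi)\le1/400$, and let $x=\mathbb P[\chi=0]$. The two successors are independent, so
$$|(1-x)-x^2|\le d.\tag{4}$$
This forces $0.61\le x\le0.62$.

Obtain $\omega'$ from $\omega$ by resampling each digit independently with probability $\rho$. Let $y(\rho)=\mathbb P[\chi(\omega)=1,\ \chi(\omega')=0]$. For a colouring that depends on finitely many digits, $y$ is a polynomial. Such colourings approximate $\chi$ in probability, and the resulting approximation of $y$ is uniform in $\rho$. So $y$ is continuous. Since $y(0)=0$ and $y(1)=x(1-x)>0.2$, we can fix $\rho$ with $y=0.11$.

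The pairs $(T_1\omega,T_1\omega')$ and $(T_2\omega,T_2\omega')$ are independent copies of $(\omega,\omega')$. In such a pair, both colours equal $1$ with probability $1-x-y$, and both equal $0$ with probability $x-y$. Applying the rule at $\omega$ and at $\omega'$ gives
$$|(1-x-y)-(x-y)^2|\le2d.$$
Together with (4), this yields $y(2x-1-y)\le3d$. The left side is at least $0.11^2=0.0121$, while the right side is at most $0.0075$. This is a contradiction. ■

*Proof of Lemma 4.* Let $m\in\{k+1,k+2\}$ be odd, and draw a uniformly random digit sequence of period $m$. Each of its $m$ shifts begins with $k+1$ independent uniform digits. Each shift therefore violates the rule with probability $\operatorname{def}(\chi)$. Colours cannot alternate around an odd cycle, so at least one violation always occurs. Hence $m\operatorname{def}(\chi)\ge1$.

For the converse, identify words of $k$ digits with the field of $3^k$ elements, ordered lexicographically. Put $x_i=(\omega_i,\dots,\omega_{i+k-1})$. For a polynomial $g$ of degree at most $k+1$ over this field, let $\chi(\omega)$ be the parity of the first index $i\in\{0,\dots,k\}$ that minimizes $g(x_i)$. This colouring depends on $2k$ digits and has a circuit of size $\mathrm{poly}(k)$.

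Let $i^*$ be the first minimizing index in the larger range $\{0,\dots,k+1\}$. If $1\le i^*\le k$, then the minimizing indices for $\omega$ and $T\omega$ are $i^*$ and $i^*-1$, so the rule holds at $\omega$.

Now choose $g$ uniformly at random. Any two of $x_0,\dots,x_{k+1}$ coincide with probability $3^{-k}$. When all are distinct, their images under $g$ are independent and uniform. When the images are distinct as well, $i^*$ is uniform. Consequently
$$\mathbb E_g\operatorname{def}(\chi)\le\frac2{k+2}+(k+2)^23^{-k}=O(1/k),$$
and some $g$ attains this bound. ■
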